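# A Short Proof and a Correction of the Phase Transition Theorem for Spectral Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in spectral graph clustering is how many random edges can be placed between clusters before the Laplacian eigenvectors stop revealing them. Chen and Hero addressed it with a phase transition theorem for the random interconnection model. We give an elementary proof that diagonalizes the expected Laplacian and controls the remainder by Hoeffding's inequality. The theorem cannot be proved verbatim, because it is false as printed. With three clusters there can be two thresholds, and the stated lower bound on the threshold can fail. The clause on the critical point is also false, and one limit must be read entrywise. We determine both thresholds under weaker hypotheses, and deduce the remaining printed assertions for every model in which they jointly hold.

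**Index Terms:** community detection, graph Laplacian, phase transition, spectral clustering.

## I. Introduction

Many data sets take the form of an undirected graph whose nodes are to be divided into well-connected groups. Spectral graph clustering (SGC) embeds the nodes using the lowest eigenvectors of the graph Laplacian and then clusters the embedded points. Chen and Hero [1] studied SGC under the random interconnection model (RIM), in which arbitrary clusters are joined by independent edges of probability $p$. Their main result [1, Theorem 2] asserts that one critical value of $p$ separates success from failure, and bounds that value.

This paper makes two contributions. The first is a short proof. The expected Laplacian has eigenvalue $pn$ on the centered vectors that are constant on each cluster. Its other nontrivial eigenvectors are those of the individual clusters, and a transition occurs when one of their eigenvalues drops below $pn$. Weyl's inequality carries this picture over to the random graph.

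The second contribution is a correction. We do not prove the printed statement in full, since Sec. V refutes it. We prove a theorem that holds for every homogeneous RIM with clusters of linear size, and derive from it a necessary and sufficient condition for the printed single-threshold description.

Sec. II reviews earlier work. Sec. III defines the model and recalls the statement of [1]. Sec. IV gives the results, Sec. V gives the counterexamples, and Sec. VI concludes. The proofs are in the appendix.

## II. Related Work

### A. Phase transitions of Laplacian eigenvectors

The proof in [1] extends the two-cluster analysis of [2]. It introduces Lagrange multipliers, takes limits in the stationarity equations, treats two cases separately, and locates the threshold by matching variational bounds. Its random matrix estimate rests on theorems of Latała and Talagrand. We use none of this machinery. A multilayer version of the theorem appears in [3], and Example 1 below also applies to its single-layer case.

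Radicchi and Arenas [4] explained a similar transition in deterministically coupled networks as a crossing of eigenvalues. The closest work to our approach is that of Morán Ledezma [5]. For communities sampled from graphons and joined with a constant probability, he splits off the cluster-wise constant vectors and obtains a threshold from the smallest internal spectral gap. It is the analogue of our $p_-$.

### B. Perturbation methods

The spectrum of our expected Laplacian is a weighted form of the classical formula for a join of graphs [6]. Comparing a Laplacian with its population version is standard [7]–[10], and Bhaskara et al. [11] do so for two deterministic clusters with random crossing edges. Reading the eigenvector equation row by row to obtain entrywise bounds is an idea used in [10], [11]. Inequality (9) is the one-vector case of the Davis–Kahan theorem [12]. The union bound in Lemma 2 is modeled on the treatment of compressible vectors in [13]. To our knowledge, Lemma 2, the criterion in Corollary 1 and the counterexamples are new.

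## III. Random Interconnection Model and Spectral Clustering

### A. The homogeneous RIM

Fix $K\ge2$ and $p\in[0,1]$. The $n$ nodes are divided into clusters of sizes $n_1,\dots,n_K$, with $n_k/n\to\rho_k>0$ as $n\to\infty$. The extreme values are denoted by $n_{\min},n_{\max},\rho_{\min},\rho_{\max}$. Cluster $k$ carries an arbitrary deterministic simple graph with Laplacian $L_k$. Each pair of nodes in different clusters is joined independently with probability $p$. Random clusters that are independent of these edges are covered by conditioning. The graphs for different $n$ may be coupled in any way.

### B. Spectral clustering

Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_u)$ the degree matrix, and $L=D-A$. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order, and $\|\cdot\|$ is the Euclidean or spectral norm. The Laplacian eigenvalues of a simple graph on $m$ nodes lie in $[0,m]$.

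Let the columns of $Y\in\mathbb R^{n\times(K-1)}$ be orthonormal eigenvectors for $\lambda_2(L),\dots,\lambda_K(L)$, orthogonal to the all-ones vector $\mathbf 1$. Let $Y_k$ consist of the rows of $Y$ in cluster $k$. Then $Y$ attains the minimum in

$$S_{2:K}(L):=\sum_{j=2}^K\lambda_j(L)=\min_{X^TX=I,\;X^T\mathbf 1=0}\operatorname{trace}(X^TLX),\tag{1}$$

and so does $YO$ for every orthogonal matrix $O$.

### C. The statement of Chen and Hero

Assuming that the first limit exists, put

$$c^*=\lim_{n\to\infty}\frac{\min_kS_{2:K}(L_k)}{n},\qquad p_{\rm LB}=\frac{c^*}{(K-1)\rho_{\max}},\qquad p_{\rm UB}=\frac{c^*}{(K-1)\rho_{\min}}.\tag{2}$$

Theorem 2 of [1] also assumes $\lim\min_k\lambda_2(L_k)/n>0$. It asserts that, for some $p^*\in[0,1]$, the following hold almost surely.

- **(A1)** If $p\le p^*$, then $S_{2:K}(L)/n\to(K-1)p$.
- **(A2)** If $p>p^*$, then all limit points of $S_{2:K}(L)/n$ lie between $c^*+(K-1)(1-\rho_{\max})p$ and $c^*+(K-1)(1-\rho_{\min})p$.
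- **(B1)** If $p<p^*$, then $\sqrt{n_k}\,Y_k\to\mathbf 1v_k^T$ for all $k$, with constant $v_k\in\mathbb R^{K-1}$.
- **(B2)** If $p>p^*$, then $Y_k^T\mathbf 1\to0$ for all $k$.
- **(B3)** If $p=p^*$, then for each $k$ one of these two limits holds.
- **(C)** $p_{\rm LB}\le p^*\le p_{\rm UB}$.

The formulas of [1] for equal cluster sizes follow by setting $\rho_k=1/K$.

We read (B1) as uniform convergence of the entries, for a suitable choice of the minimizer $YO$. Some choice is unavoidable, since even the signs of the columns are arbitrary. In the spectral norm, which is the convention of [1], (B1) is false (Example 3). We read (B2) literally, with no normalizing factor.

## IV. Phase Transition Analysis

List the $n-K$ numbers $\lambda_j(L_k)/n_k$, for $1\le k\le K$ and $2\le j\le n_k$, as
$$0\le q_1\le q_2\le\dots\le q_{n-K}\le1 .$$
Let $\nu_i$ be the size of the cluster that contributes $q_i$. Define

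$$p_-=\liminf_{n\to\infty}q_1,\qquad p_+=\limsup_{n\to\infty}q_{K-1}.\tag{3}$$

Thus $p_-\le p_+\le1$. Let $\Phi_n$ be the sum of the $K-1$ largest of the numbers $\frac{\nu_i}{n}(p-q_i)_+$, where $t_+=\max(t,0)$. Fix a $K\times(K-1)$ matrix $V$, with rows $v_k^T$, whose columns are orthonormal and orthogonal to $(\sqrt{\rho_1},\dots,\sqrt{\rho_K})^T$.

**Theorem 1 (Phase transition).** *Under the homogeneous RIM, the following hold almost surely.*

*(a) We have*
$$\frac{S_{2:K}(L)}{n}=(K-1)p-\Phi_n+O\Big(\sqrt{\tfrac{\log n}{n}}\Big).$$
*In particular, $S_{2:K}(L)/n\to(K-1)p$ if and only if $p\le p_-$.*

*(b) If $p<p_-$, there are orthogonal matrices $O_n$ such that, for every $k$, the entries of $\sqrt{n_k}\,Y_kO_n-\mathbf 1v_k^T$ tend to zero uniformly.*

*(c) If $p>p_+$, then $Y_k^T\mathbf 1\to0$ for every $k$. If $p<p_+$, then $\limsup_n\sum_k\|Y_k^T\mathbf 1\|^2/n_k\ge1$.*

Theorem 1 requires neither connected clusters nor the existence of any spectral limit. Part (a) gives an asymptotic formula where (A2) gives two bounds.

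Part (b) says that every row of $\sqrt n\,YO_n$ in cluster $k$ approaches $v_k/\sqrt{\rho_k}$. Since $v_k^Tv_l=\delta_{kl}-\sqrt{\rho_k\rho_l}$, two such points are at squared distance $1/\rho_k+1/\rho_l$. The embedding therefore separates the clusters with no exceptional node.

Part (c) says that the cluster sums vanish above $p_+$, and that $p_+$ cannot be lowered. The next corollary determines when the description in [1] is correct.

**Corollary 1 (The single-threshold statement).** *Suppose that $c^*$ exists. A number $p^*\in[0,1]$ satisfies (A1), (A2), (B1), (B2) and (C) for all $p\in[0,1]$ if and only if*

$$p^*=p_-=p_+\ge p_{\rm LB}.\tag{4}$$

*The upper bound in (A2), and the inequality $p_-\le p_{\rm UB}$, hold without (4).*

**Corollary 2 (Two clusters, and clusters with flat spectrum).** *Suppose that $c^*$ and $\lim q_1$ exist. Then (4) holds with $p^*=\lim\min_k\lambda_2(L_k)/n_k$ if $K=2$, and more generally if $\lambda_K(L_k)-\lambda_2(L_k)=o(n)$ for all $k$.*

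Corollary 2 covers complete clusters. It also covers Erdős–Rényi clusters of fixed densities $p_k$, for which it is standard that $\lambda_j(L_k)/n_k\to p_k$ for each fixed $j\ge2$. In that case $p^*=\min_kp_k$.

## V. Counterexamples

For $2\le s<m$, let $H(m,s)$ be the complete graph on $m$ nodes with the edges of an $s$-node star removed. On $\mathbf 1^\perp$ its Laplacian is $mI$ minus that of the star, whose eigenvalues are $s$ (once), $1$ and $0$. Hence $H(m,s)$ has $\lambda_2=m-s$, and all its later eigenvalues are $m-1$ or $m$. In each example all clusters have $m$ nodes, and the hypotheses of [1] hold.

**Example 1 (The printed threshold is wrong).** Let $K=3$. Take one cluster $H(m,\lfloor m/2\rfloor)$ and two complete clusters. Then $c^*=1/2$, so (C) forces $p^*=3/4$. At $p=2/3$, (A1) predicts $S_{2:3}(L)/n\to4/3$. Theorem 1(a) gives instead
$$\frac{S_{2:3}(L)}{n}\to\frac43-\frac13\Big(\frac23-\frac12\Big)=\frac{23}{18}.$$
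Moreover $p_-=1/2$ and $p_+=1$, so no value of $p^*$ satisfies both (A1) and (B2).

If two of the three clusters are $H(m,\lfloor m/2\rfloor)$, there is a single threshold $p_-=p_+=1/2$, but it lies below $p_{\rm LB}=3/4$.

These two failures correspond to two steps of [1, Appendix B]. One infers that all columns of $Y$ have a nonvanishing cluster sum as soon as one column does. The other evaluates a block-diagonal trace minimum on a single cluster, although the minimizer may use several.

**Example 2 ((B3) fails).** Let $K=2$. Take the first cluster to be $H(m,\lfloor m/2+(-1)^mm^{3/4}\rfloor)$ and the second to be complete. Then (4) holds with $p^*=1/2$, but at $p=1/2$ neither limit in (B3) holds for $k=1$.

**Example 3 ((B1) fails in the spectral norm).** Take two complete clusters and $0<p<1=p^*$. With probability tending to one, the Euclidean distance from $\sqrt n\,Y$ to the cluster-wise constant vectors is at least $\sqrt{p(1-p)}-o(1)$.

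Examples 2 and 3 are verified in Appendix E.

## VI. Conclusion

The phase transition of SGC under the homogeneous RIM comes from eigenvalue crossings in the expected Laplacian. The first crossing determines $p_-$, and the $(K-1)$-th determines $p_+$. The single-threshold description of [1] holds exactly when these coincide and are at least $p_{\rm LB}$. In general $p<p_{\rm LB}$ does not guarantee cluster-wise constant eigenvectors, whereas $p<p_-$ does.

## Appendix

Besides the Courant–Fischer theorem, the central limit theorem and the Borel–Cantelli lemma, we use three standard facts.

- *Weyl's inequality* [14]. For symmetric $M,M'$, we have $|\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|$.
- *Hoeffding's inequality* [15]. For independent centered Bernoulli variables $\xi_e$, we have $\Pr(|\sum a_e\xi_e|\ge t)\le2\exp(-2t^2/\sum a_e^2)$.
- *Nets* [16, Lemmas 5.2–5.4]. A $d$-dimensional Euclidean space contains a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|g\|\le2\max_{x\in\mathcal N}|x^Tg|$ for all vectors $g$, and $\|M\|\le2\max_{x\in\mathcal N}|x^TMx|$ for all symmetric $M$.

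### A. The expected Laplacian and the noise

Bars denote expectations. Let $\chi_k\in\mathbb R^n$ be the indicator of cluster $k$. Since $\bar L$ gives weight $p$ to every pair of nodes in different clusters,

$$\bar L\chi_k=pn\,\chi_k-pn_k\mathbf 1.\tag{5}$$

Thus $\bar L=pnI$ on the $(K-1)$-dimensional space $\mathcal C=\operatorname{span}(\chi_1,\dots,\chi_K)\cap\mathbf 1^\perp$.

Choose orthonormal zero-sum eigenvectors of the matrices $L_k$ and extend them by zero. This gives the *internal* vectors $\phi_1,\dots,\phi_{n-K}$, where $\phi_i$ corresponds to $q_i$. Because $\phi_i$ sums to zero on every cluster,

$$\bar L\phi_i=\big(\nu_iq_i+p(n-\nu_i)\big)\phi_i=\big(pn-\nu_i(p-q_i)\big)\phi_i.\tag{6}$$

Equations (5) and (6) diagonalize $\bar L$ on $\mathbf 1^\perp$.

For the noise, put
$$W=A-\bar A,\qquad \Delta=D-\bar D=\operatorname{diag}(W\mathbf 1),\qquad E=L-\bar L=\Delta-W,$$
and let $g_k=E\chi_k$ and $\eta=2\sqrt{n\log n}$.

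**Lemma 1.** *Almost surely, for all large $n$ and all $k$,*
$$\|W\|\le4\sqrt n,\qquad\|g_k\|_\infty\le\eta,\qquad\|E\|\le\eta,\qquad\|g_k\|\le8n.$$

*Proof.* For a fixed unit vector $x$,
$$x^TWx=\sum_{u<v}2x_ux_vW_{uv},\qquad x^Tg_k=\sum_{u<v}(x_u-x_v)\big(\chi_k(u)-\chi_k(v)\big)W_{uv}.$$
The squared coefficients sum to at most $2$ and $n$, respectively. Hoeffding's inequality gives

$$\Pr(|x^TWx|\ge t)\le2e^{-t^2},\qquad\Pr(|x^Tg_k|\ge t\sqrt n)\le2e^{-2t^2}.\tag{7}$$

Apply the first bound on a net with $t=2\sqrt n$, and the second to the coordinate vectors with $t=\sqrt{2\log n}$. The total failure probability is at most $2\cdot9^ne^{-4n}+2Kn^{-3}$, which is summable. So eventually $\|W\|\le4\sqrt n$ and $\|g_k\|_\infty\le\sqrt{2n\log n}$.

For $u$ in cluster $k$ we have $\Delta_{uu}=g_k(u)$. Hence $\|E\|\le\sqrt{2n\log n}+4\sqrt n\le\eta$ for large $n$. Finally, $\|g_k\|\le\|W\mathbf 1\|+\|W\chi_k\|\le8n$. ∎

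From now on we assume these bounds. Let $y$ be any column of $Y$, with eigenvalue $\lambda$. By Weyl's inequality,

$$|\lambda_j(L)-\lambda_j(\bar L)|\le\eta\quad\text{for all }j.\tag{8}$$

Let $P$ be the orthogonal projection onto a span of eigenvectors of $\bar L$ whose eigenvalues are at distance at least $\beta>0$ from $\lambda$. Since $(\bar L-\lambda I)y=-Ey$,

$$\|Py\|\le\eta/\beta.\tag{9}$$

### B. Proof of Theorem 1

*Part (a).* By (5) and (6), $S_{2:K}(\bar L)=(K-1)pn-n\Phi_n$. Now apply (8). The second assertion follows from

$$\frac{n_{\min}}n(p-q_1)_+\le\Phi_n\le(K-1)\frac{n_{\max}}n(p-q_1)_+.\tag{10}$$

*Part (b).* Since $p<p_-$, there is $\delta>0$ such that all the eigenvalues in (6) are at least $(p+\delta)n$ for large $n$. Then $|\lambda-pn|\le\eta$ by (8).

Write $y=x+z$, with $x=\sum_ka_k\chi_k\in\mathcal C$ and $z$ in the span of the internal vectors. We have $|a_k|\le n_k^{-1/2}$, and $\|z\|=O(\eta/n)$ by (9). The equation $Ly=\lambda y$ reads

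$$(D-\lambda I)z=Az+(\lambda-pn)x-\sum_ka_kg_k.\tag{11}$$

The rows of $A$ have norm at most $\sqrt n$, so every entry on the right is $O(\eta/\sqrt n)$.

The projection of a coordinate vector onto the internal span has squared norm at least $1-1/n_{\min}$. Therefore
$$d_u\ge\bar L_{uu}-\eta\ge(p+\delta)n(1-1/n_{\min})-\eta,$$
and $d_u-\lambda\ge\delta n/2$ for large $n$. Dividing in (11) gives $\sqrt n\,\|z\|_\infty=O(\eta/n)\to0$.

It remains to choose the basis. Let $V_n$ be the $K\times(K-1)$ matrix whose column corresponding to $y$ is $(\sqrt{n_k}\,a_k)_k$. We have shown that all rows of $\sqrt{n_k}\,Y_k$ are within $O(\eta/n)$ of row $k$ of $V_n$. The columns of $V_n$ are orthogonal to $(\sqrt{n_k/n})_k$, and $V_n^TV_n\to I$ because each $\|z\|\to0$. So every limit point of the bounded sequence $V_n$ equals $V$ times an orthogonal matrix. Choosing $O_n$ to minimize $\|V_nO_n-V\|$ gives $V_nO_n\to V$.

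*Part (c).* Let $p<p_+$. Along a subsequence, the vectors $\phi_i$ with $i\ge K-1$ have eigenvalues at least $(p+\delta)n$, for some $\delta>0$. Also $\lambda_K(L)\le pn+\eta$, by (5) and (8). By (9), each column of $Y$ has projection $o(1)$ onto the span of these $\phi_i$.

The column space of $Y$ has dimension $K-1$, so it contains a unit vector $w$ orthogonal to $\phi_1,\dots,\phi_{K-2}$. This $w$ is within $o(1)$ of $\mathcal C$. Hence, along the subsequence,
$$\sum_k\|Y_k^T\mathbf 1\|^2/n_k\ge\sum_k(\chi_k^Tw)^2/n_k\to1.$$

Now let $p>p_+$. By (6) and (8), $\lambda\le(p-\delta)n$ for some $\delta>0$ and all large $n$. Take the inner product of $Ly=\lambda y$ with $\chi_k$, and use (5) and $y\perp\mathbf 1$:

$$\chi_k^Ty=\frac{g_k^Ty}{\lambda-pn}.\tag{12}$$

Lemma 1 already gives $\chi_k^Ty=O(1)$, compared with the order $\sqrt n$ attained below $p_-$. The following lemma sharpens this to $o(1)$ and completes the proof. ∎

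**Lemma 2.** *Almost surely, $g_k^Ty=o(n)$ for every $k$ and every column $y$ of $Y$.*

### C. Proof of Lemma 2

We show that $y$ is close to a member of a small deterministic family of low-dimensional subspaces, and that $g_k$ is nearly orthogonal to all of them.

If $p\in\{0,1\}$ then $g_k=0$, so assume $0<p<1$. Fix $\varepsilon\in(0,1)$ and put $r=\lceil\varepsilon n\rceil$. Let $T_0$ be a set of $r$ nodes with the smallest expected degrees $\bar d_u$, and let $\tau=\max_{u\in T_0}\bar d_u$. Let $B$ be the truncation of $\bar A$ to its $r$ largest singular values, so that
$$\|\bar A-B\|\le\|\bar A\|_F/\sqrt r\le n/\sqrt r .$$
The objects $T_0$, $\tau$ and $B$ are deterministic.

*Step 1: the gap $\gamma=\tau-\lambda_K(L)$ satisfies $\gamma/\sqrt n\to\infty$ almost surely.*

Some cluster $l$ contains at least $r/K$ nodes of $T_0$. Their variables $\Delta_{uu}$ involve disjoint sets of edges, so they are independent centered $\mathrm{Binomial}(n-n_l,p)$ variables.

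Fix a positive integer $M$. By the central limit theorem, each of these variables is below $-M\sqrt n$ with probability bounded away from zero for large $n$. By Hoeffding's inequality, at least $K$ of them are, except with probability $e^{-\Omega(n)}$.

Every unit vector $x$ supported on $K$ such nodes satisfies $x^TLx\le\tau-M\sqrt n+K$. By Courant–Fischer and Borel–Cantelli, $\gamma\ge M\sqrt n-K$ for all large $n$. As $M$ is arbitrary, the claim follows.

*Step 2: $y$ is close to a subspace of dimension at most $3r$.*

Let $\ell=\lfloor\lambda\rfloor$, and let $T$ be a set of $r$ nodes with the largest $|\Delta_{uu}|$. Since $\sum_u\Delta_{uu}^2=\|W\mathbf 1\|^2\le16n^2$, we have $|\Delta_{uu}|\le4n/\sqrt r$ outside $T$.

Let $N$ be the diagonal matrix with entries $0$ on $T_0\cup T$ and $(\bar d_u-\ell)^{-1}$ elsewhere. Then $\|N\|\le1/\gamma$. Rewrite $Ly=\lambda y$ as
$$(\bar D-\ell I)y=By+Ry,\qquad R=(\bar A-B)+W-\Delta+(\lambda-\ell)I.$$
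Multiplying by $N$ shows that $y$ agrees with $NBy+NRy$ outside $T_0\cup T$. Define
$$F(T,\ell)=\{\text{vectors supported on }T_0\cup T\}+\operatorname{range}(NB).$$
This subspace has dimension at most $3r$. Since $N$ vanishes on $T$, Step 1 gives
$$\operatorname{dist}\big(y,F(T,\ell)\big)\le\|NR\|\le\frac{5n/\sqrt r+4\sqrt n+1}{\gamma}\to0.$$

*Step 3: a union bound.*

Let $T$ range over all $r$-element sets of nodes, and $\ell$ over the integers in $[0,\tau)$. The spaces $F(T,\ell)$ then form a deterministic family with at most $n\binom nr\le n(e/\varepsilon)^r$ members. Their nets contain in total at most $n(9^3e/\varepsilon)^r\le n(2000/\varepsilon)^r$ vectors.

Apply the second bound in (7) to all these vectors and all $k$, with $t^2=r\log(2000/\varepsilon)$. The failure probability is at most $2Kn(2000/\varepsilon)^{-r}$, which is summable. So eventually the projection of $g_k$ onto every $F(T,\ell)$ has norm at most $2t\sqrt n$.

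With Step 2 and $\|g_k\|\le8n$, this gives $|g_k^Ty|\le2t\sqrt n+o(n)$. Hence, almost surely,
$$\limsup_{n\to\infty}\frac{|g_k^Ty|}{n}\le2\sqrt{\varepsilon\log(2000/\varepsilon)}.$$
Let $\varepsilon\to0$ along a sequence. ∎

### D. Proofs of Corollaries 1 and 2

*Corollary 1.* For each $n$, let $k$ minimize $S_{2:K}(L_k)$. Then
$$\Phi_n\ge\frac1n\sum_{j=2}^K\big(pn_k-\lambda_j(L_k)\big)\ge(K-1)\rho_{\min}\,p-c^*-o(1).$$
By Theorem 1(a), this is the upper bound in (A2). Also $(K-1)q_1\le S_{2:K}(L_k)/n_{\min}$, which gives $p_-\le p_{\rm UB}$.

Assume (4). Then (C) holds, and Theorem 1 gives (A1), (B1) and (B2). For $p>p^*$, (10) yields
$$\limsup_n\Phi_n\le(K-1)\rho_{\max}(p-p_{\rm LB})=(K-1)\rho_{\max}\,p-c^*.$$
This is the lower bound in (A2).

Conversely, (A1) forces $p^*\le p_-$ by Theorem 1(a), and (B2) forces $p^*\ge p_+$ by Theorem 1(c). Together with $p_-\le p_+$ and (C), these give (4). ∎

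*Corollary 2.* The cluster that contributes $q_1$ contributes $K-1$ values within $o(1)$ of $q_1$. Hence $p_-=p_+=\lim q_1$. The same cluster shows that $c^*\le(K-1)\rho_{\max}\,p_-$, that is, $p_{\rm LB}\le p_-$. ∎

### E. Verification of Examples 2 and 3

*Example 2.* By (6), the eigenvalue of $\phi_1$ is $pn-(-1)^mm^{3/4}+O(1)$, and the other internal eigenvalues are at least $pn+m/2-1$. Note that $\eta=o(m^{3/4})$, and apply (8) and (9).

For odd $m$, the vector $y$ is within $o(1)$ of $\mathcal C$, so $|Y_1^T\mathbf 1|\to\infty$. For even $m$, it is within $o(1)$ of $\pm\phi_1$, so the distance from $Y_1$ to the constant vectors tends to one. Each limit in (B3) thus fails along one of the two subsequences.

*Example 3.* In the proof of Theorem 1(b) we now have $x=a(\chi_1-\chi_2)$, with $na^2\to1$, and $g_2=-g_1$. The distance in question is $\sqrt n\,\|z\|$.

Let $P$ be the projection onto the internal span. By (11), $P(L-\lambda I)z=-2aPg_1$. Since $\|L-\lambda I\|\le n$,
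$$\sqrt n\,\|z\|\ge(2-o(1))\,\|Pg_1\|/n.$$
On cluster 1, the $n/2$ entries of $g_1/\sqrt n$ are independent, with mean zero, variance $p(1-p)/2$ and bounded fourth moments. There $P$ subtracts their average. By Chebyshev's inequality, $\|Pg_1\|^2/n^2\ge p(1-p)/4-o(1)$ with probability tending to one. This gives the stated bound.

## References

[1] P.-Y. Chen and A. O. Hero III, "Phase transitions and a model order selection criterion for spectral graph clustering," arXiv:1604.03159, 2016.

[2] P.-Y. Chen and A. O. Hero III, "Phase transitions in spectral community detection," arXiv:1409.3207, 2014.

[3] P.-Y. Chen and A. O. Hero III, "Multilayer spectral graph clustering via convex layer aggregation: Theory and algorithms," arXiv:1708.02620, 2017.

[4] F. Radicchi and A. Arenas, "Abrupt transition in the structural formation of interconnected networks," *Nature Physics*, vol. 9, 2013.

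[5] Á. A. Morán Ledezma, "Ultrametric graphons and hierarchical community networks: Spectral theory and applications," arXiv:2605.13423, 2026.

[6] R. Merris, "Laplacian graph eigenvectors," *Linear Algebra Appl.*, vol. 278, 1998.

[7] K. Rohe, S. Chatterjee, and B. Yu, "Spectral clustering and the high-dimensional stochastic blockmodel," *Ann. Statist.*, vol. 39, no. 4, 2011.

[8] S. Balakrishnan, M. Xu, A. Krishnamurthy, and A. Singh, "Noise thresholds for spectral clustering," in *Advances in Neural Information Processing Systems*, 2011.

[9] L. Lei, "Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices," arXiv:1909.04798, 2019.

[10] S. Deng, S. Ling, and T. Strohmer, "Strong consistency, graph Laplacians, and the stochastic block model," *J. Mach. Learn. Res.*, vol. 22, no. 117, 2021.

[11] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, "On the robustness of spectral algorithms for semirandom stochastic block models," arXiv:2412.14315, 2024.

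[12] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[13] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
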